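# When Does Convex Learning Need Lipschitz Losses? Minimax Rates under a Range Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for convex learning are usually stated for Lipschitz losses. We determine the optimal rates when the losses are only known to take values in $[0,1]$. Consider $d$-dimensional domains that contain the unit ball and lie in the ball of radius $\kappa\ge2$. In the worst case over such domains, the minimax excess risk from $n$ samples and the minimax regret per round both have order

$$
\min\Big\{1,\ (d/n)^{1/2},\ (\kappa\sqrt d/n)^{1/2},\ (\kappa^2/n)^{1/3}\Big\}.
$$

The last two terms improve polynomially on earlier guarantees. The second removes the logarithm from the $O(\sqrt{dn\log n})$ regret bound of continuous exponential weights. On the Euclidean ball and the $\ell_1$ ball, dropping the Lipschitz assumption costs only a constant factor. On the simplex, and on some bodies within a factor of two of the Euclidean ball, it costs a polynomial factor. The upper bounds are attained by a deterministic algorithm that reads one subgradient per round.

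## 1 Introduction

A Lipschitz constant is a standard input to online and stochastic convex optimisation. It sets the step size, and it appears in the final guarantee. For a finite hypothesis class, no such constant is needed, and a bound on the range of the loss is enough. It is natural to ask how well a convex problem can be learned from a range bound alone. The known answers leave gaps, which are logarithmic on general domains and polynomial on well-rounded ones.

The obstacle lies at the boundary of the domain $K$. A convex function with values in $[0,1]$ can be arbitrarily steep there. A learner that avoids the boundary pays an approximation error, and one that approaches it meets large gradients. Logarithmic barriers keep the learner stable, but they diverge at the boundary, and this divergence enters the regret.

We use the fact that a range bound controls subgradients on one side. If $g$ is a subgradient at $x$, then

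$$
\langle g,y-x\rangle\le1\qquad\text{for all }y\in K. \tag{1}
$$

Fix an interior point of $K$, called the anchor. By (1), a subgradient can be large only when the linearised loss strongly favours the anchor over $x$. The total size of the subgradients is therefore controlled by the learner's own linearised regret. It suffices to make the stability cost of a round linear in the size of its subgradient.

We show that bounded regularisers can meet this requirement. Averaging a barrier over enlargements of $K$ gives one with range $O(d)$. Averaging the log-volumes of truncated John ellipsoids gives one with range $O(\kappa\sqrt d)$. A quadratic gives the dimension-free rate.

A single family of examples shows that all three bounds are sharp. It attaches a cubical face to a Euclidean ball and uses i.i.d. losses. The online and statistical problems therefore have the same worst-case rate, up to universal constants, for all $n\ge1$, $d\ge2$ and $\kappa\ge2$.

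## 2 Background

*Lipschitz losses.* Online gradient descent has regret $O(\sqrt n)$ for 1-Lipschitz convex losses on the unit ball (Zinkevich, 2003). Averaging its iterates gives excess risk $O(n^{-1/2})$ (Cesa-Bianchi et al., 2004). Mirror descent extends this theory to other norms (Nemirovski and Yudin, 1983; Srebro et al., 2011). Recent sample-complexity results for empirical risk minimisation (Carmon et al., 2023) and for integer variables (Cheng et al., 2026) also concern Lipschitz losses. We make no assumption on slopes.

*Range-bounded losses.* The nearest prior work is Feldman (2016). He singled out the range-bounded problem, recorded upper bounds polynomial in $d$, and showed that empirical risk minimisation can fail on it in the plane. Three general methods apply.

- Continuous exponential weights has regret $O(\sqrt{dn\log n})$ on any convex body (Narayanan and Rakhlin, 2010; Bubeck, 2011).
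- A bounded convex function is Lipschitz on a shrunken domain (Flaxman et al., 2005). The usual analysis of gradient descent then gives sample complexity $O(\kappa^2/\varepsilon^4)$.
- For i.i.d. losses, the Gibbs estimator has expected excess risk $O(\sqrt{d/n})$. This follows by combining its optimisation error (Kalai and Vempala, 2006; de Klerk and Laurent, 2018) with its generalisation error (Xu and Raginsky, 2017). We do not claim this batch bound as new.

The resulting sample complexity is $O(\min\{d/\varepsilon^2,\kappa^2/\varepsilon^4\})$. Affine losses only give a lower bound of order $\min\{d,\kappa^2\}/\varepsilon^2$. We show that neither bound is sharp. To our knowledge, the correct rate and the log-free regret bound have not appeared before.

*Barriers and local norms.* Abernethy et al. (2008) introduced self-concordant barriers as online regularisers. Rakhlin and Sridharan (2015) used a barrier on the ball to handle the unbounded gradients of logarithmic loss. These analyses pay logarithmic factors in the horizon. Relative Lipschitz conditions instead assume that every subgradient is bounded in the geometry of a given regulariser (Lu, 2019; Zhou et al., 2020). We let these local norms grow and charge their sum to the regret. Such self-bounding arguments are familiar from smooth losses (Srebro et al., 2010).

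*Choice of regulariser.* Our constructions draw on several earlier ideas. Audibert and Bubeck (2009) removed a logarithm from multi-armed bandit regret by changing the potential. Liu et al. (2021) used enlargements of a body at many scales in contextual search. John ellipsoids and related weights have been used to define local geometry in optimisation and sampling (Lee and Sidford, 2019; Gustafson and Narayanan, 2018). The determinant inequality in Appendix C is the one used by Ball (1989).

## 3 Methodology

Throughout, $K\subset\mathbb R^d$ is a convex body, meaning a compact convex set with nonempty interior. We write $|\cdot|$ for the Euclidean norm and $B$ for its unit ball. Logarithms are natural. All proofs are in the appendices.

### 3.1 Setup and the two minimax problems

Let $\mathcal F(K)$ be the set of convex functions from $K$ to $[0,1]$.

In the online problem, the learner chooses $x_t\in K$ and then observes $f_t\in\mathcal F(K)$. Its regret is

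$$
\sum_{t=1}^n f_t(x_t)-\inf_{u\in K}\sum_{t=1}^n f_t(u).
$$

Let $\mathrm{Reg}_n(K)$ be the minimax expected regret. The learner may randomise, and the losses may be chosen adaptively.

In the statistical problem, the learner observes $f_t=f(\cdot,Z_t)\in\mathcal F(K)$ for i.i.d. $Z_1,\dots,Z_n$, where $f$ is jointly measurable. The risk is $F(x)=\mathbb Ef(x,Z_1)$. Define

$$
\mathrm{Exc}_n(K)=\inf_{\hat x}\ \sup\ \mathbb E\Big[F(\hat x)-\inf_KF\Big].
$$

The infimum is over all $K$-valued estimators, and the supremum is over all such random losses. Averaging the iterates of an online learner and applying Jensen's inequality gives

$$
\mathrm{Exc}_n(K)\le\mathrm{Reg}_n(K)/n. \tag{2}
$$

Let $\mathcal K(d,\kappa)$ be the class of convex bodies with $B\subseteq K\subseteq\kappa B$. Both minimax quantities are invariant under invertible affine maps. A domain may therefore be placed in its most favourable position.

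### 3.2 The minimax rate and finite-sample sharpness

Define

$$
\rho_n(d,\kappa)=\min\left\{1,\ \Big(\frac dn\Big)^{1/2},\ \Big(\frac{\kappa\sqrt d}{n}\Big)^{1/2},\ \Big(\frac{\kappa^2}{n}\Big)^{1/3}\right\}.
$$

**Theorem 1 (Minimax rate under a range bound).**

(a) Every convex body $K\subset\mathbb R^d$ satisfies $\mathrm{Reg}_n(K)\le8\sqrt{dn}$.

(b) For all $n\ge1$, $d\ge2$ and $\kappa\ge2$,

$$
\frac{\rho_n(d,\kappa)}{256}\ \le\ \sup_{K\in\mathcal K(d,\kappa)}\mathrm{Exc}_n(K)\ \le\ \sup_{K\in\mathcal K(d,\kappa)}\frac{\mathrm{Reg}_n(K)}n\ \le\ 9\rho_n(d,\kappa).
$$

The upper bounds hold on every loss sequence, for a deterministic learner that uses one subgradient per round. The lower bound holds for a centrally symmetric body.

**Corollary 1 (Sample complexity).** Let $d\ge2$, $\kappa\ge2$, $0<\varepsilon<1/512$ and $0<\beta\le1/8$. Consider the least $n$ such that every $K\in\mathcal K(d,\kappa)$ admits an estimator with excess risk at most $\varepsilon$, with probability at least $1-\beta$, under every distribution. This number is

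$$
\Theta\left(\frac{\min\{d,\ \kappa\sqrt d,\ \kappa^2/\varepsilon\}+\log(1/\beta)}{\varepsilon^2}\right),
$$

with universal constants.

Thus the sample complexity grows linearly in $d$ until $d=\kappa^2$. It then grows as $\sqrt d$, and it stops growing at $d=\kappa^2/\varepsilon^2$.

The upper bounds balance two costs. One comes from large subgradients, and the other is the range of the regulariser. We treat them separately.

### 3.3 Gradient-side cost: a self-bounding inequality

Place the anchor at the origin, so that $0\in\operatorname{int}K$. Write

$$
K_\eta=(1-\eta)K,\qquad K^\circ=\{a:\langle a,y\rangle\le1\text{ for all }y\in K\},\qquad r_a(x)=1-\langle a,x\rangle.
$$

For $a\in K^\circ$, the slack $r_a$ is nonnegative on $K$ and at least $\eta$ on $K_\eta$. We measure curvature against the function

$$
\varphi(r)=r\log r-(1+r)\log(1+r),\qquad \varphi''(r)=\frac1{r(1+r)}.
$$

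A lower semicontinuous function $R:K_\eta\to\mathbb R$ is *admissible* if $R-\varphi\circ r_a$ is convex on $K_\eta$ for every $a\in K^\circ$. Its *range* is $\sup R-\inf R$.

For a small slack $r$, admissibility asks for curvature of order $1/r$. A barrier has curvature of order $1/r^2$. The weaker requirement allows $R$ to stay bounded up to the boundary.

The learner follows the regularised leader:

$$
x_t=\arg\min_{x\in K_\eta}\Big\{R(x)+\eta\sum_{\tau<t}\langle g_\tau,x\rangle\Big\}. \tag{3}
$$

**Proposition 1 (Self-bounding regret inequality).** Let $0<\eta\le1/4$, and let $R$ be admissible on $K_\eta$ with range at most $\Gamma$. Suppose that each pair $(g_t,x_t)$ satisfies (1). Then

$$
\max_{u\in K_\eta}\sum_{t=1}^n\langle g_t,x_t-u\rangle\le\frac{\Gamma/\eta+4\eta n}{1-\eta}. \tag{4}
$$

In particular, if $g_t\in\partial f_t(x_t)$ with $f_t\in\mathcal F(K)$, and $\Gamma\le4\eta^2n$, then the regret is at most $12\eta n$.

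The stability cost of round $t$ is at most $4\eta+\eta\langle g_t,x_t\rangle$. The second term can be large. Its sum, however, is $\eta$ times the linearised regret against the anchor. It is absorbed into the left side of (4).

If $\Gamma$ does not depend on $\eta$, the choice $\eta=\frac12\sqrt{\Gamma/n}$ gives

$$
\mathrm{Reg}_n(K)\le6\sqrt{\Gamma n}. \tag{5}
$$

When this choice exceeds $1/4$, inequality (5) follows from the trivial regret bound $n$.

### 3.4 Domain-side cost: bounded regularisers

The first construction turns any self-concordant barrier into a bounded admissible function.

**Proposition 2 (Averaged barrier).** Let $\Psi$ be a $\nu$-self-concordant barrier for $K$, and place the anchor at its minimiser. Then

$$
R(x)=\int_0^1\Big\{\Psi\Big(\frac x{1+\delta}\Big)-\Psi(0)\Big\}\,\mathrm d\delta
$$

is admissible on every $K_\eta$, with range at most $2\nu\log2$. Consequently, $\mathrm{Reg}_n(K)\le8\sqrt{\nu n}$.

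Every convex body has a barrier with $\nu\le d$ (Lee and Yue, 2021), so this gives Theorem 1(a).

For a well-rounded body, a quadratic already supplies enough curvature away from the boundary. Additional curvature is needed only for slacks below some level $\sigma$. For a unit vector $v$, define the Euclidean slack

$$
h_v(x)=\max_{y\in K}\langle v,y-x\rangle.
$$

For $x\in K$ and $0<\delta\le\sigma$, consider the symmetric body

$$
C_\delta(x)=\big\{z:|\langle v,z\rangle|\le\min\{h_v(x)+\delta,\sigma\}\text{ for all unit }v\big\}.
$$

Write its maximum-volume inscribed ellipsoid as $E_\delta(x)B$, with $E_\delta(x)$ positive definite. Set

$$
J_\delta(x)=\log\frac{\sigma^d}{\det E_\delta(x)}.
$$

**Proposition 3 (Averaged truncated ellipsoids).** Let $K\in\mathcal K(d,\kappa)$ and $\sigma=\kappa/\sqrt d$. Then

$$
R(x)=\frac{|x|^2}{\sigma}+\int_0^\sigma J_\delta(x)\,\mathrm d\delta
$$

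is admissible on every $K_\eta$, with range at most $2\kappa\sqrt d$.

Two familiar regularisers are also admissible.

**Proposition 4 (Quadratic and entropic regularisers).**

(a) If $K\in\mathcal K(d,\kappa)$, then $|x|^2/(2\eta)$ is admissible on $K_\eta$, with range at most $\kappa^2/(2\eta)$.

(b) Suppose that $K=-K$ is the convex hull of $z_1,\dots,z_M$. Then

$$
R(x)=2\min\Big\{\sum_jp_j\log(Mp_j):\ p\text{ is a probability vector},\ \sum_jp_jz_j=x\Big\}
$$

is admissible on every $K_\eta$, with range at most $2\log M$. Consequently, $\mathrm{Reg}_n(K)\le9\sqrt{n\log M}$.

### 3.5 Hard domains

A well-rounded body can have a high-dimensional cube as a face, provided the cube has small side length. Lipschitz losses barely vary along one edge of that cube. Range-bounded losses can vary from zero to one.

**Proposition 5 (Lower bounds).** Let $d\ge2$.

(a) Let $\kappa\ge2$, let $1\le m\le d-1$ be an integer, and put $b=\min\{1,\kappa/(2\sqrt m)\}$. There is a centrally symmetric $K\in\mathcal K(d,\kappa)$ with

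$$
\mathrm{Exc}_n(K)\ge\frac1{64}\min\Big\{\frac b2,\sqrt{\frac{bm}n}\Big\}.
$$

Moreover, every estimator has excess risk at least half this bound with probability at least $1/7$, under some distribution.

(b) The $d$-dimensional simplex satisfies $\mathrm{Exc}_n(K)\ge\frac1{40}\min\{1,\sqrt{d/n}\}$.

In part (a), the steep losses occur with probability of order $b$. The remaining losses push the learner towards the cubical face, so that retreating from it is unprofitable. The learner must then estimate $m$ signs from about $bn$ informative observations. Optimising over $m$ produces all the regimes of Theorem 1.

## 4 Worked Examples

### 4.1 Standard domains

Table 1 compares bounded convex losses with bounded affine losses. The affine rates follow from classical mirror-descent upper bounds and random-sign lower bounds (Cesa-Bianchi and Lugosi, 2006; Srebro et al., 2011).

| Domain | Affine losses | Convex losses | Results used |
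|---|---|---|---|
| Euclidean ball | $n^{-1/2}$ | $n^{-1/2}$ | Proposition 2 |
| $\ell_1$ ball | $\sqrt{(\log d)/n}$ | $\sqrt{(\log d)/n}$ | Proposition 4(b) |
| Cube | $\sqrt{d/n}$ | $\sqrt{d/n}$ | Theorem 1(a) |
| Simplex | $\sqrt{(\log d)/n}$ | $\sqrt{d/n}$ | Theorem 1(a), Proposition 5(b) |
| Hardest body in $\mathcal K(d,2)$ | $n^{-1/2}$ | $\min\{d^{1/4}n^{-1/2},n^{-1/3}\}$ | Theorem 1(b) |

*Table 1: Order of $\mathrm{Reg}_n(K)/n$ for losses in $[0,1]$ and $d\ge2$. All entries are truncated at one. In the first three rows, affine losses supply the lower bound.*

**The Euclidean ball.** The barrier $-\log(1-|x|^2)$ has $\nu=1$. The regret is therefore at most $8\sqrt n$ in every dimension, however steep the losses are.

**Sensitivity to the domain.** The last row shows that this property depends on the exact shape of the ball. A body between $B$ and $2B$ can require order $\varepsilon^{-3}$ samples. The simplex and the $\ell_1$ ball also separate. Their sample complexities have order $d/\varepsilon^2$ and at most order $(\log d)/\varepsilon^2$, respectively.

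### 4.2 An unbounded loss

Inequality (4) needs only the one-sided condition (1), which logarithmic loss also satisfies. Suppose that a forecaster sees $z_t\in B$ and assigns probabilities to an outcome $\xi_t\in\{-1,1\}$. Each comparator $u\in B$ assigns probability $(1+\xi\langle u,z_t\rangle)/2$ to the outcome $\xi$.

**Corollary 2 (Probability assignment on the ball).** For $n\ge6$ and every $d$, some forecaster has logarithmic-loss regret at most $8\sqrt n$. If $d\ge n$, every forecaster has regret at least $\sqrt n\log2$ on some sequence.

Rakhlin and Sridharan (2015) obtained this upper bound up to logarithmic factors.

## 5 Discussion

A range bound limits how fast a convex loss can increase from the current point, and leaves its rate of decrease almost unrestricted. Steep decreases register as linearised regret against the anchor, so a good learner meets few of them. This is enough to recover the Lipschitz rate on the Euclidean and $\ell_1$ balls. On other domains, hard subproblems on the boundary make learning polynomially slower.

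Theorem 1 is sharp over the class $\mathcal K(d,\kappa)$. It does not determine the rate of each individual body, and we do not know whether admissible regularisers are optimal on every body. Our bounds count samples and subgradient queries. We make no running-time claim for general domains, where evaluating the regularisers of Propositions 2 and 3 may be expensive.

## A Appendix roadmap

Appendix B states the algorithm. Appendix C lists the cited geometric facts and proves four auxiliary lemmas. Appendix D proves the five propositions and then derives Theorem 1 and the two corollaries.

## B Algorithm

**Algorithm 1: Anchored follow-the-regularised-leader**

*Input:* a body $K$ with $0\in\operatorname{int}K$, a parameter $\eta\in(0,1/4]$, and an admissible $R$ on $K_\eta$.

1. For $t=1,\dots,n$, play the point $x_t$ in (3) and observe a subgradient $g_t\in\partial f_t(x_t)$.
2. In the statistical problem, return $\bar x=n^{-1}\sum_tx_t$.

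The minimiser in (3) exists by lower semicontinuity. It is unique because admissibility implies strict convexity. Subgradients exist because $K_\eta\subset\operatorname{int}K$. In the statistical problem, we select them measurably, for example by least norm.

## C Auxiliary results

### C.1 Cited geometric facts

A $\nu$-self-concordant barrier $\Psi$ for a convex body $K$ has a positive definite Hessian on $\operatorname{int}K$ and attains its minimum there. We use the following properties (Nesterov and Nemirovskii, 1994, Chapter 2).

- **(F1)** If $x\in\operatorname{int}K$ and $z^\top\nabla^2\Psi(x)z\le1$, then $x+z\in K$.
- **(F2)** If $x\in\operatorname{int}K$, $y\in K$ and $0\le\lambda<1$, then $\Psi(x+\lambda(y-x))\le\Psi(x)-\nu\log(1-\lambda)$.

We also use two general theorems.

- **(F3)** Every convex body in $\mathbb R^d$ has a $d$-self-concordant barrier (Lee and Yue, 2021).
- **(F4)** An origin-symmetric convex body has a unique maximum-volume inscribed ellipsoid, which is centred at the origin. If this ellipsoid is $B$, there are finitely many unit vectors $u_i$ on the boundary of the body, and weights $w_i>0$, with $\sum_iw_iu_iu_i^\top=I$ (John, 1948).

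### C.2 A scalar stability inequality

**Lemma 1.** Let $0<\eta\le1/4$ and $0<s\le1/\eta$, and put $r_0=1/s$. For every $r>0$,

$$
\eta(1-sr)+\varphi(r)-\varphi(r_0)-\varphi'(r_0)(r-r_0)\ge-\eta^2(s+3).
$$

*Proof.* We have $\varphi'(r)=\log\{r/(1+r)\}$. Hence, for $\theta<0$,

$$
\varphi^*(\theta):=\sup_{r>0}\{\theta r-\varphi(r)\}=-\log(1-e^\theta).
$$

Put $\theta_0=\varphi'(r_0)=-\log(1+s)$ and $q=(e^{\eta s}-1)/s$. Since $e^z\le1+z+(e-2)z^2$ on $[0,1]$,

$$
0<q\le\eta+(e-2)\eta^2s\le(e-1)\eta<\tfrac12.
$$

In particular, $e^{\eta s}<1+s$, so $\theta_0+\eta s<0$. The left side of the claim is therefore at least

$$
\eta-\varphi^*(\theta_0+\eta s)+\varphi^*(\theta_0)=\eta+\log(1-q).
$$

For $0\le q\le1/2$, we have $\log(1-q)\ge-q-q^2$. The last display is thus at least $-\eta^2s-(e-1)^2\eta^2$. Since $(e-1)^2<3$, the claim follows. ∎

### C.3 Curvature of truncated John ellipsoids

**Lemma 2 (Convexity from touching minorants).** Let $G$ be continuous on a convex set. Suppose that at each point $x_0$ there is a minorant of $G$ that equals $G$ at $x_0$, is $C^2$ near $x_0$, and has a positive semidefinite Hessian at $x_0$. Then $G$ is convex.

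*Proof.* Restrict $G$ to a segment parametrised by $\lambda\in[0,1]$, and subtract the chord. Call the result $g$, so that $g(0)=g(1)=0$. Suppose that $g$ is positive somewhere. For small $\epsilon>0$, the function $g(\lambda)-\epsilon\lambda(1-\lambda)$ then has a maximum at an interior point $\lambda_0$.

This function has a touching minorant at $\lambda_0$ with second derivative at least $2\epsilon$ there. The minorant also has a local maximum at $\lambda_0$, which is a contradiction. ∎

**Lemma 3 (Truncated ellipsoid potential).** Let $0<\delta\le\sigma$. The function $J_\delta$ is continuous on $K$ and satisfies $0\le J_\delta\le d\log(\sigma/\delta)$. For every unit vector $v$, the function

$$
G(x)=J_\delta(x)+\frac{|x|^2}{2\sigma^2}+\log\{h_v(x)+\delta\}
$$

is convex on $K$.

*Proof.* Put $c_v(x)=\min\{h_v(x)+\delta,\sigma\}$. We have $\delta B\subseteq C_\delta(x)\subseteq\sigma B$, which gives the bounds on $J_\delta$. Each $c_v$ is 1-Lipschitz and at least $\delta$. Therefore

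$$
C_\delta(x)\subseteq(1+|x-x'|/\delta)\,C_\delta(x'),
$$

and $|J_\delta(x)-J_\delta(x')|\le d|x-x'|/\delta$. This proves continuity. The inclusion of the ellipsoid in $C_\delta(x)$ means that

$$
|E_\delta(x)v|\le c_v(x)\qquad\text{for all unit }v. \tag{6}
$$

*Step 1: contact directions.* Fix $x_0\in K$ and write $E=E_\delta(x_0)$. Apply (F4) to $E^{-1}C_\delta(x_0)$, obtaining $u_i$ and $w_i$.

The point $Eu_i$ lies on the boundary of $C_\delta(x_0)$. By compactness of the sphere, some unit vector $v_i$ satisfies

$$
|\langle v_i,Eu_i\rangle|=c_i,\qquad c_i:=c_{v_i}(x_0).
$$

By (6), equality holds in the Cauchy–Schwarz inequality $|\langle Ev_i,u_i\rangle|\le|Ev_i|$. After changing the sign of $u_i$ if necessary, $u_i=Ev_i/c_i$. Hence

$$
\sum_i\frac{w_i}{c_i^2}v_iv_i^\top=E^{-2}.
$$

Let $\mathcal I=\{i:c_i<\sigma\}$. For $i\notin\mathcal I$, we have $|Ev_i|=\sigma$. Since $E\preceq\sigma I$, this forces $Ev_i=\sigma v_i$, and so $u_i=v_i$. It follows that $\sum_{i\notin\mathcal I}w_iv_iv_i^\top\preceq I$. Thus

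$$
\sum_{i\in\mathcal I}\frac{w_i}{c_i^2}v_iv_i^\top+\frac I{\sigma^2}\succeq E^{-2}. \tag{7}
$$

*Step 2: a touching minorant.* For $x\in K$, put $A=E_\delta(x)E^{-1}$. Jensen's inequality in an eigenbasis of $A^\top A$ gives

$$
\log\det A=\frac12\sum_iw_i\,u_i^\top\log(A^\top A)\,u_i\le\sum_iw_i\log|Au_i|.
$$

Here $|Au_i|=|E_\delta(x)v_i|/c_i$. By (6), this is at most one for $i\notin\mathcal I$, and at most $\{h_{v_i}(x)+\delta\}/c_i$ for $i\in\mathcal I$. Therefore

$$
J_\delta(x)\ge J_\delta(x_0)-\sum_{i\in\mathcal I}w_i\log\frac{h_{v_i}(x)+\delta}{c_i},
$$

with equality at $x=x_0$.

*Step 3: its Hessian.* Substitute this bound into $G$. Each $h_v$ is affine with gradient $-v$. By (6) and (7), the resulting minorant has Hessian at $x_0$ equal to

$$
\sum_{i\in\mathcal I}\frac{w_i}{c_i^2}v_iv_i^\top+\frac I{\sigma^2}-\frac{vv^\top}{\{h_v(x_0)+\delta\}^2}\ \succeq\ E^{-2}-\frac{vv^\top}{|Ev|^2}.
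$$

The right side is positive semidefinite, because $\langle v,z\rangle^2\le|Ev|^2|E^{-1}z|^2$ for every $z$. Lemma 2 completes the proof. ∎

### C.4 A sign-estimation bound

The next lemma is Assouad's argument (see Tsybakov, 2009), in the form that we need.

Fix $p\in(0,1]$ and losses $\ell_0$ and $\ell_{i,\xi}$ in $\mathcal F(K)$, for $1\le i\le m$ and $\xi\in\{-1,1\}$. Put

$$
\gamma=\min\Big\{\frac12,\sqrt{\frac m{8np}}\Big\}.
$$

For $\omega\in\{-1,1\}^m$, let $P_\omega$ choose $\ell_0$ with probability $1-p$, and $\ell_{i,\xi}$ with probability $p(1+\gamma\omega_i\xi)/(2m)$. Write $F_\omega$ for the corresponding risk.

**Lemma 4.** Let $\zeta_i:K\to\mathbb R$ be measurable, and put $N_\omega(x)=\#\{i:\omega_i\zeta_i(x)\le0\}$. Suppose that

$$
F_\omega(x)-\inf_KF_\omega\ge\frac{p\gamma}{2m}N_\omega(x)\qquad\text{for all }x\text{ and }\omega. \tag{8}
$$

Then $\mathrm{Exc}_n(K)\ge p\gamma/8$. Moreover, every estimator has excess risk at least $p\gamma/16$ with probability at least $1/7$, under some $P_\omega$.

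*Proof.* If $\omega$ and $\omega'$ differ only in coordinate $i$, then

$$
\mathrm{KL}(P_\omega^n\,\|\,P_{\omega'}^n)=\frac{np}m\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{4np\gamma^2}m\le\frac12.
$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Hence every estimator satisfies

$$
P_\omega^n\{\omega_i\zeta_i(\hat x)\le0\}+P_{\omega'}^n\{\omega_i'\zeta_i(\hat x)\le0\}\ge\frac12.
$$

For uniformly random $\omega$, it follows that $\mathbb E[N_\omega(\hat x)/m]\ge1/4$. This ratio lies in $[0,1]$, so it is at least $1/8$ with probability at least $1/7$. Both claims now follow from (8). ∎

## D Proofs of the main results

### D.1 Proof of Proposition 1

Define

$$
\Phi_t(x)=R(x)+\eta\sum_{\tau\le t}\langle g_\tau,x-x_\tau\rangle,\qquad s_t=1+\langle g_t,x_t\rangle.
$$

The point $x_t$ minimises $\Phi_{t-1}$ on $K_\eta$.

*Step 1: normalising the subgradient.* By (1), $\langle g_t,y\rangle\le s_t$ for all $y\in K$. If $g_t\ne0$, this gives $s_t>0$, because the origin is interior. If $g_t=0$, then $s_t=1$. In either case, $a=g_t/s_t$ belongs to $K^\circ$.

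Taking $y=x_t/(1-\eta)$ gives $s_t-1\le(1-\eta)s_t$, so $s_t\le1/\eta$. Direct substitution also gives

$$
r_a(x_t)=1/s_t,\qquad \langle g_t,y-x_t\rangle=1-s_tr_a(y). \tag{9}
$$

*Step 2: one round.* Put $\psi=\varphi\circ r_a$. By admissibility, $H=\Phi_{t-1}-\psi$ is convex. Fix $y\in K_\eta$ and let $y_\lambda=x_t+\lambda(y-x_t)$ for $0<\lambda\le1$. Convexity of $H$ and minimality of $x_t$ give

$$
H(y)-H(x_t)\ge\frac{H(y_\lambda)-H(x_t)}\lambda\ge-\frac{\psi(y_\lambda)-\psi(x_t)}\lambda.
$$

Letting $\lambda\downarrow0$ yields

$$
\Phi_{t-1}(y)-\Phi_{t-1}(x_t)\ge\psi(y)-\psi(x_t)-\langle\nabla\psi(x_t),y-x_t\rangle.
$$

Add $\eta\langle g_t,y-x_t\rangle$ to both sides. By (9), the right side becomes the expression in Lemma 1, with $s=s_t$ and $r=r_a(y)$. Therefore

$$
\min_{K_\eta}\Phi_t\ge\min_{K_\eta}\Phi_{t-1}-\eta^2(s_t+3).
$$

*Step 3: self-bounding.* Sum over $t$ and use the range bound on $R$. For every $u\in K_\eta$,

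$$
\sum_t\langle g_t,x_t-u\rangle\le\frac\Gamma\eta+4\eta n+\eta\sum_t\langle g_t,x_t\rangle.
$$

Let $L$ be the maximum of the left side over $u\in K_\eta$. Since $0\in K_\eta$, the last sum is at most $L$. Thus $L\le\Gamma/\eta+4\eta n+\eta L$, which proves (4).

*Step 4: convex losses.* If $g_t\in\partial f_t(x_t)$, then $\langle g_t,y-x_t\rangle\le f_t(y)-f_t(x_t)\le1$. So (1) holds. For $u\in K$, convexity gives

$$
f_t((1-\eta)u)\le(1-\eta)f_t(u)+\eta f_t(0)\le f_t(u)+\eta.
$$

The regret is therefore at most $L+\eta n$. When $\Gamma\le4\eta^2n$, inequality (4) gives $L\le32\eta n/3$. The regret is then at most $12\eta n$. ∎

### D.2 Proof of Proposition 2

Fix $a\in K^\circ$. Applying (F1) to $z$ and $-z$ shows that $|\langle a,z\rangle|\le r_a(x)$ whenever $z^\top\nabla^2\Psi(x)z\le1$. Equivalently,

$$
\nabla^2\Psi(x)\succeq\frac{aa^\top}{r_a(x)^2}.
$$

Put $\Psi_\delta(x)=\Psi(x/(1+\delta))-\Psi(0)$. Since $(1+\delta)\,r_a(x/(1+\delta))=r_a(x)+\delta$,

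$$
\nabla^2\Psi_\delta(x)\succeq\frac{aa^\top}{\{r_a(x)+\delta\}^2}.
$$

Hence $\Psi_\delta+\log(r_a+\delta)$ is convex. Integrate over $\delta\in(0,1)$, using

$$
\int_0^1\log(r+\delta)\,\mathrm d\delta=-\varphi(r)-1.
$$

This shows that $R-\varphi\circ r_a$ is convex. The function $R$ is continuous on $K_\eta$, because $\Psi$ is uniformly continuous there.

The origin minimises $\Psi$, so (F2) gives $0\le\Psi_\delta\le\nu\log(1+1/\delta)$ on $K$. The integral of this upper bound is $2\nu\log2$. The regret bound follows from (5), since $6\sqrt{2\log2}<8$. ∎

### D.3 Proof of Proposition 3

The function $J_\delta(x)$ is monotone in $\delta$, and hence measurable in $\delta$. By Lemma 3 and dominated convergence, $R$ is continuous. It satisfies

$$
0\le R\le\frac{\kappa^2}\sigma+d\int_0^\sigma\log\frac\sigma\delta\,\mathrm d\delta=\frac{\kappa^2}\sigma+d\sigma=2\kappa\sqrt d.
$$

Fix $a\in K^\circ$, and write $a=|a|v$ with $v$ a unit vector. Define

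$$
W(x)=\frac{|x|^2}{2\sigma}-\int_0^\sigma\log\{h_v(x)+\delta\}\,\mathrm d\delta.
$$

Integrating the convex functions of Lemma 3 over $\delta\in(0,\sigma)$ shows that $R-W$ is convex. On $K_\eta$, we have $h_v>0$ and

$$
\nabla^2W=\frac I\sigma+\Big(\frac1{h_v}-\frac1{h_v+\sigma}\Big)vv^\top\succeq\frac{vv^\top}{h_v}.
$$

Since $B\subseteq K$, we have $|a|\le1$. Since $a\in K^\circ$, we also have $r_a\ge|a|h_v$. Thus

$$
\nabla^2(\varphi\circ r_a)=\frac{|a|^2vv^\top}{r_a(1+r_a)}\preceq\frac{vv^\top}{h_v}.
$$

It follows that $W-\varphi\circ r_a$ is convex. Adding the convex function $R-W$ proves admissibility. ∎

### D.4 Proof of Proposition 4

(a) For $a\in K^\circ$, we have $|a|\le1$, and $r_a\ge\eta$ on $K_\eta$. Hence $\nabla^2(\varphi\circ r_a)\preceq I/\eta$. The range bound follows from $K\subseteq\kappa B$.

(b) The function $R$ takes values in $[0,2\log M]$. It is lower semicontinuous by compactness of the probability simplex.

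Fix $a\in K^\circ$ and put $r_j=r_a(z_j)$. Symmetry of $K$ gives $0\le r_j\le2$. Let $p$ be a probability vector with positive entries, and put $r=\sum_jp_jr_j$. The $r_j$ are not all zero, because $r_a(0)=1$, so $r>0$. For every direction $q$,

$$
\Big(\sum_jq_jr_j\Big)^2\le\Big(\sum_j\frac{q_j^2}{p_j}\Big)\Big(\sum_jp_jr_j^2\Big)\le2r\sum_j\frac{q_j^2}{p_j}.
$$

Since $\varphi''(r)\le1/r$, the function

$$
p\mapsto2\sum_jp_j\log(Mp_j)-\varphi\Big(\sum_jp_jr_j\Big)
$$

is convex on the relative interior of the simplex. By continuity, it is convex on the whole simplex.

Minimising it subject to $\sum_jp_jz_j=x$ gives a convex function of $x$. That function is $R(x)-\varphi(r_a(x))$. The regret bound follows from (5). ∎

### D.5 Proof of Proposition 5

(a) Write $x(i)$ for the coordinates of $x$. Define

$$
Q=[-b,b]^m\times\{0\}^{d-1-m}\times\{3/2\},\qquad K=\operatorname{conv}\big(B\cup Q\cup(-Q)\big).
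$$

Points of $Q$ have squared norm at most $\kappa^2/4+9/4\le\kappa^2$. Thus $K$ is a symmetric member of $\mathcal K(d,\kappa)$.

Let $D(x)=3/2-x(d)$ be the depth below the face $Q$. On $K$,

$$
0\le D(x)\le3,\qquad |x(i)|\le b+2D(x)\quad(1\le i\le m). \tag{10}
$$

Indeed, these conditions define a convex set. They hold on $\pm Q$, and they hold on $B$ because $1/2\le D\le5/2$ there.

Take $p=b/8$ and

$$
\ell_0(x)=\frac{D(x)}3,\qquad \ell_{i,\xi}(x)=\Big(\frac{b-\xi x(i)-2D(x)}{2b}\Big)_+.
$$

These functions are convex, and (10) shows that they take values in $[0,1]$. The vertex of $Q$ with first coordinates $b\omega$ has risk $p(1-\gamma)/2$ under $P_\omega$.

For a general $x\in K$, dropping the positive parts gives

$$
F_\omega(x)\ge\frac{(1-p)D(x)}3+p\Big\{\frac12-\frac{D(x)}b-\frac\gamma{2bm}\sum_{i=1}^m\omega_ix(i)\Big\}.
$$

Let $\zeta_i(x)=x(i)$. By (10),

$$
\sum_{i=1}^m\omega_ix(i)\le b\{m-N_\omega(x)\}+2mD(x).
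$$

Therefore

$$
F_\omega(x)-\frac{p(1-\gamma)}2\ge\Big\{\frac{1-p}3-\frac{p(1+\gamma)}b\Big\}D(x)+\frac{p\gamma}{2m}N_\omega(x).
$$

The coefficient of $D(x)$ is at least $7/24-3/16>0$. So (8) holds. Lemma 4 gives both claims, since

$$
p\gamma=\frac18\min\Big\{\frac b2,\sqrt{\frac{bm}n}\Big\}.
$$

(b) Take $K=\{x\in\mathbb R^d:x\ge0,\ \sum_jx(j)\le1\}$, $m=\lfloor d/2\rfloor$ and $p=1$. Index $2m$ of the coordinates by the pairs $(i,\xi)$. Define

$$
y_{i,\xi}(x)=\min\{1,m\,x(i,\xi)\},\qquad \ell_{i,\xi}=1-y_{i,\xi},\qquad \zeta_i=y_{i,1}-y_{i,-1}.
$$

Each $\ell_{i,\xi}$ belongs to $\mathcal F(K)$. Moreover, $\sum_{i,\xi}y_{i,\xi}\le m$ and $|\zeta_i|\le1$. Hence

$$
F_\omega(x)=1-\frac1{2m}\sum_{i,\xi}y_{i,\xi}(x)-\frac\gamma{2m}\sum_i\omega_i\zeta_i(x)\ge\frac{1-\gamma}2+\frac\gamma{2m}N_\omega(x).
$$

The point with mass $1/m$ on each coordinate $(i,\omega_i)$ has risk $(1-\gamma)/2$. So (8) holds. Since $m\ge d/3$, Lemma 4 gives

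$$
\mathrm{Exc}_n(K)\ge\frac\gamma8\ge\frac1{40}\min\{1,\sqrt{d/n}\}.\qquad∎
$$

### D.6 Proof of Theorem 1

Part (a) follows from Proposition 2 and (F3). In part (b), the middle inequality is (2). Write $\rho=\rho_n(d,\kappa)$.

*Upper bound.* The regret is at most $n$, and part (a) gives $8\sqrt{dn}$. Proposition 3 and (5) give

$$
\mathrm{Reg}_n(K)\le6\big(2\kappa\sqrt d\,n\big)^{1/2}\le9n\big(\kappa\sqrt d/n\big)^{1/2}.
$$

For the last term, take $\eta=\frac12(\kappa^2/n)^{1/3}$, so that $\kappa^2/(2\eta)=4\eta^2n$. If $\eta\le1/4$, Propositions 1 and 4(a) give regret at most $6n(\kappa^2/n)^{1/3}$. If $\eta>1/4$, this bound exceeds $n$ and is trivial. Choosing the best of the four bounds gives $9n\rho$.

*Lower bound.* Apply Proposition 5(a) with

$$
m=\min\{d-1,\lfloor\kappa^2/\rho^2\rfloor\}\ge1.
$$

Since $m\le\kappa^2/\rho^2$ and $\rho\le1$, we have $b\ge\rho/2$. We claim that

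$$
\frac mn\ge\frac{\rho^2}2,\qquad \frac{\kappa\sqrt m}n\ge\frac{\rho^2}{\sqrt2}.
$$

If $m=d-1$, then $m\ge d/2$, and both inequalities follow from the definition of $\rho$. Otherwise $m\ge\kappa^2/(2\rho^2)$, and they follow from $n\le\kappa^2/\rho^3$ and $\rho\le1$.

Thus

$$
\frac{bm}n=\frac{\min\{m,\kappa\sqrt m/2\}}n\ge\frac{\rho^2}4.
$$

Proposition 5(a) now gives $\mathrm{Exc}_n(K)\ge\rho/256$. It also shows that every estimator has excess risk at least $\rho/512$ with probability at least $1/7$, under some distribution. ∎

### D.7 Proof of Corollary 1

*Upper bound.* Run the learner of Theorem 1 and fix $u\in K$. The variables

$$
F(x_t)-F(u)-f_t(x_t)+f_t(u)
$$

are martingale differences. Each lies in a predictable interval of length two. By the Azuma–Hoeffding inequality and convexity of $F$, with probability at least $1-\beta$,

$$
F(\bar x)-F(u)\le9\rho_n(d,\kappa)+\sqrt{\frac{2\log(1/\beta)}n}.
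$$

Let $F(u)$ decrease to $\inf_KF$. Requiring each term on the right to be at most $\varepsilon/2$ gives the stated sample size.

*Lower bound.* Since $\beta<1/7$, the last sentence of Appendix D.6 forces $\rho_n(d,\kappa)\le512\varepsilon<1$. One of the three nonconstant terms in $\rho_n$ is therefore at most $512\varepsilon$. This gives

$$
n\ge512^{-3}\,\varepsilon^{-2}\min\{d,\kappa\sqrt d,\kappa^2/\varepsilon\}.
$$

For the confidence term, choose an affine function $\ell$ that maps $K$ onto $[0,1]$. Consider the two distributions that select $\ell$ with probability $1/2\pm2\varepsilon$, and $1-\ell$ otherwise. Their excess risks are $4\varepsilon\ell$ and $4\varepsilon(1-\ell)$. No point is $\varepsilon$-optimal for both.

A successful estimator thus distinguishes the two distributions with both error probabilities at most $\beta$. Their Kullback–Leibler divergence is at most $64\varepsilon^2$. The Bretagnolle–Huber inequality states that the two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (see Tsybakov, 2009). Hence

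$$
n\ge\frac{\log\{1/(4\beta)\}}{64\varepsilon^2}\ge\frac{\log(1/\beta)}{192\varepsilon^2}.
$$

Combining the two lower bounds completes the proof. ∎

### D.8 Proof of Corollary 2

Run (3) on $K=B$ with the regulariser of Proposition 2. Take $\Gamma=2\log2$ and $\eta=\frac12\sqrt{\Gamma/n}$, which is at most $1/4$ for $n\ge6$. Predict with the parameter $x_t$.

Put $\pi_t(x)=(1+\xi_t\langle x,z_t\rangle)/2$. This affine function is nonnegative on $B$ and positive on $K_\eta$. Let $g_t$ be the gradient of the convex loss $-\log\pi_t$ at $x_t$. Then

$$
\langle g_t,y-x_t\rangle=1-\frac{\pi_t(y)}{\pi_t(x_t)}\le1\qquad(y\in B).
$$

By (4), the regret against $K_\eta$ is at most $32\eta n/3$. For $u\in B$, we have $\pi_t((1-\eta)u)\ge(1-\eta)\pi_t(u)$. Shrinking the comparator therefore costs at most $-n\log(1-\eta)\le4\eta n/3$. The total regret is at most $12\eta n\le8\sqrt n$.

For the lower bound, take orthonormal $z_1,\dots,z_n$ and independent uniform signs $\xi_t$. Every forecaster has expected loss at least $n\log2$. The comparator $u=n^{-1/2}\sum_t\xi_tz_t$ has loss $n\log2-n\log(1+n^{-1/2})$. Some sign sequence therefore gives regret at least $n\log(1+n^{-1/2})\ge\sqrt n\log2$. ∎
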